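\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,natbib,enumitem,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\def\E{\mathbb{E}}
\def\V{\mathbb{V}}
\def\bbR{\mathbb{R}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\e{\mathbf{e}}
\def\g{\mathbf{g}}
\def\w{\mathbf{w}}
\def\f{\mathbf{f}}
\def\A{\mathbf{A}}
\def\B{\mathbf{B}}
\def\D{\mathbf{D}}
\def\G{\mathbf{G}}
\def\N{\mathbf{N}}
\def\Z{\mathbf{Z}}
\def\bS{\mathbf{S}}
\def\bmu{\bm{\mu}}
\def\bxi{\bm{\xi}}
\def\bth{\bm{\theta}}
\def\bSig{\bm{\Sigma}}
\def\cI{\mathcal{I}}
\def\cO{\mathcal{O}}
\def\tr{\operatorname{tr}}
\def\done{\hfill$\blacksquare$}

\title{The exact margin of distance of distances: sharp and optimal thresholds for outlier detection in high dimensional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

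\begin{document}
\maketitle

\begin{abstract}
\noindent
Outliers in high-dimensional data can be recognized from their distances or inner products with the rest of the sample. Lee and Jeon (2025) built two statistics, DOD and DOG, on this idea. They proved that the statistics separate outliers from non-outliers when the sample size $n$ is fixed and the squared discrepancy between the groups is proportional to the dimension $p$. We determine how small the discrepancy can be. A deterministic inequality, which contains their theorems, reduces both statistics to an explicit function on the plane. From it we obtain the separation margin with its exact second-order term, for growing $n$, general covariance matrices and any outlier fraction below one half. This leads to sharp thresholds. For standard Gaussian non-outliers, $m=o(n)$ outliers and $\log n=o(p)$, the critical discrepancy of DOD is $2\sqrt p\,(\sqrt{\log n}+\sqrt{\log m})$. In the worst case over outlier distributions, no method improves on the DOD threshold, even in its constant and even if both distributions are known. We also find the sharp threshold of DOG for Gaussian mean shifts, allow outliers that follow no common distribution, and give a data-driven cutoff whose family-wise error rate tends to zero.
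\end{abstract}

\section{Introduction}

Screening for atypical observations is one of the first steps in the analysis of gene expression profiles, images and other data with many variables. Ideally, a screening statistic ranks every outlier above every non-outlier. One would therefore like to know how large a discrepancy this requires, and whether another statistic could manage with less.

When the dimension $p$ exceeds the sample size $n$, the sample covariance matrix cannot be inverted. The Mahalanobis distance has then been replaced by scores based on principal components \citep{filz}, on a diagonal scatter estimate \citep{ro}, and on distances to hyperplanes \citep{chung}. The geometry of outliers in this regime is studied by \citet{choi}.

Another line of work starts from the concentration of pairwise distances described by \citet{hall}. \citet{terada} proposed to cluster observations by comparing rows of the distance matrix or the Gram matrix. \citet{sarkar} studied an $\ell_1$ version of this comparison. They proved perfect clustering, for fixed $n$, when the squared mean difference or the difference in total variance is of larger order than the standard deviation of a squared distance. \citet{lee} turned the row comparisons into two outlyingness statistics, the distance of distances (DOD) and its Gram matrix analogue (DOG). Their main theorems identify the limit of the margin between outliers and non-outliers as $p\to\infty$. There $n$ is fixed, the outliers share one distribution, and the limit is positive only if the discrepancy is of order $p$. None of these guarantees locates the point at which separation fails.

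Sharp thresholds are known in neighboring problems. The boundary $\sqrt{2\log n}+\sqrt{2\log m}$ governs the recovery of $m$ nonzero means among $n$ Gaussian variables \citep{butucea,gao}. Cutoffs for clustering spherical Gaussian mixtures with a common variance were found by \citet{ndaoud} and \citet{chen}. Those results concern procedures designed for the model at hand. DOD and DOG use no model parameters, and they are nonlinear functions of $\binom n2$ dependent quantities, so a different analysis is needed.

This paper makes three contributions. First, we sharpen the margin theorems of \citet{lee}, for both statistics, to an expansion with an exact second-order term in which $n$ may grow almost exponentially in $p$ (Theorems~\ref{th:ind} and~\ref{th:margin}). Second, we derive sharp separation thresholds and prove that the DOD threshold is minimax optimal, including its constant (Corollary~\ref{cor:thr} and Theorems~\ref{th:lower} and~\ref{th:dog}). Third, for Gaussian non-outliers we remove the distributional assumptions on the outliers and construct a cutoff from the data (Theorem~\ref{th:arb} and Corollary~\ref{cor:alg}).

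Section~\ref{sec:theory} recalls the statistics and states their properties. Section~\ref{sec:proc} gives the detection procedure, and Section~\ref{sec:con} concludes. All proofs are in the supplementary material at the end of the paper.

\section{Statistics and theoretical properties}\label{sec:theory}

\subsection{The statistics and their planar representation}

Let $\x_1,\dots,\x_n\in\bbR^p$ consist of non-outliers indexed by $\cI$ and $m$ outliers indexed by $\cO$. Put $\pi=m/n$, $n_I=n-m$, $n_O=m$ and $o_i=1\{i\in\cO\}$. The letters $J,K$ range over the two groups $I,O$, and $i\in J$ means that $\x_i$ belongs to group $J$.

Let $\mathbf H$ be the distance matrix $\D$, with $D_{ik}=\|\x_i-\x_k\|$, or the Gram matrix $\G$, with $G_{ik}=\langle\x_i,\x_k\rangle$. The statistics of \citet{lee} are
\[
t_i=\Big\{\sum_{j=1}^n(\delta_{ij}-\tilde\delta_j)^2\Big\}^{1/2},\qquad
\delta_{ij}=\Big\{\sum_{k\ne i,j}(H_{ik}-H_{jk})^2\Big\}^{1/2},
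\]
where $\tilde\delta_j$ is the median of $\delta_{1j},\dots,\delta_{nj}$. Their margin is
\[
M=\min_{i\in\cO}t_i-\max_{i\in\cI}t_i,
\]
and separation is the event $M>0$. Superscripts (D) and (G) indicate the choice of $\mathbf H$. As in the theorems of \citet{lee}, $\G$ is formed from the observations as sampled. Centering does not affect $\D$.

We approximate row $i$ of $\mathbf H$ by two numbers, one for each group of columns. Given numbers $a_{JK}$ and vectors $\bxi_i=(\xi_i^I,\xi_i^O)^\top$, define residuals by
\[
H_{ik}=a_{JK}+\xi_i^K+W_{ik}\qquad(i\in J,\ k\in K,\ i\ne k),
\]
and let $\omega^2=\max_i n^{-1}\sum_{k\ne i}W_{ik}^2$ and $\bar\xi^{\,2}=n^{-1}\sum_i\|\bxi_i\|^2$. With $\A=n^{-1/2}\operatorname{diag}(\sqrt{n_I-1},\sqrt{n_O-1})$, define the planar signal and the planar scores
\[
\g=\A\,(a_{OI}-a_{II},\ a_{OO}-a_{IO})^\top,\qquad \e_i=o_i\g+\A\bxi_i .
\]
Finally, for $\e\in\bbR^2$ let
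\[
\Phi(\e)=\big\{(1-\pi)\|\e\|^2+\pi(\|\e-\g\|-\|\g\|)^2\big\}^{1/2}.
\]
This function is $1$-Lipschitz, with $\Phi(\mathbf 0)=0$ and $\Phi(\g)=\|\g\|$.

\begin{lemma}\label{lem:det}
Let $1\le m<n/2$. For every data set and every choice of $a_{JK}$ and $\bxi_i$,
\[
\max_i\Big|\frac{t_i}{n}-\Phi(\e_i)\Big|\le4\omega+\big\{5+(1/2-\pi)^{-1/2}\big\}\bar\xi .
\]
\end{lemma}

\begin{remark}[The Fixed-Sample Theorems]\label{rem:old}
Take $\bxi_i=\mathbf 0$, so that $|t_i/n-o_i\|\g\||\le4\omega$. Under Conditions (H1)--(H5) of \citet{lee}, $D_{ik}/\sqrt p$ and $G_{ik}/p$ have limits in probability that depend only on the groups. Taking $a_{JK}$ to be $\sqrt p$ or $p$ times these limits gives their Theorems 1 and 2, with $\gamma_{\rm D}=\sqrt{n/p}\,\|\g\|$ and $\gamma_{\rm G}=\sqrt n\,\|\g\|/p$. More generally, if $\E|H_{ik}-a_{JK}|^q\le\sigma^q$ for some $q\ge2$, then $\E\omega^q\le n\sigma^q$ by Jensen's inequality. Hence $\Pr(M>0)\ge1-n(8\sigma/\|\g\|)^q$ for all $n$ and $p$, under any dependence.
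\end{remark}

\subsection{The exact margin}

From now on $n\to\infty$, and $p$, $m$ and all distributions may depend on $n$. In the rest of Section~\ref{sec:theory} the observations are independent, and identically distributed within groups. Group $J$ has mean $\bmu_J$ and covariance $\bSig_J\neq\mathbf 0$, with eigenvalues $\lambda_{Jl}$ and orthonormal eigenvectors $\bm\phi_{Jl}$. Write
\[
\tau_J=\tr\bSig_J,\qquad \nu_J^2=\tr\bSig_J^2,\qquad \lambda_J=\max_l\lambda_{Jl}.
\]
For $i\in J$ let $\y_i=\x_i-\bmu_J$, $u_i=\|\y_i\|^2-\tau_J$ and $v_J^2=\V(u_i)$.

We choose $\bxi_i$ to be the part of an entry that depends on $\x_i$ alone, in the spirit of the projection of \citet{hoeffding}. We also fix a noise level $s$. For $\mathbf H=\D$,
\begin{gather*}
a_{JK}=\big(\tau_J+\tau_K+\|\bmu_J-\bmu_K\|^2\big)^{1/2},\qquad
\xi_i^K=\frac{u_i+2\langle\bmu_J-\bmu_K,\y_i\rangle}{2a_{JK}},\\
s^2=\max_{J,K}\frac{\nu_J^2+(\bmu_J-\bmu_K)^\top\bSig_J(\bmu_J-\bmu_K)}{a_{JK}^2}.
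\end{gather*}
For $\mathbf H=\G$,
\[
a_{JK}=\langle\bmu_J,\bmu_K\rangle,\qquad \xi_i^K=\langle\bmu_K,\y_i\rangle,\qquad
s^2=\max_{J,K}\big(\nu_J^2+\bmu_K^\top\bSig_J\bmu_K\big).
\]
We use the following conditions, the last three for both groups.
\begin{enumerate}[label=(C\arabic*)]
\item $m\ge1$ and $\limsup\pi<1/2$.
\item $\y_i=\sum_l\lambda_{Jl}^{1/2}z_{il}\bm\phi_{Jl}$, where the $z_{il}$ are independent with mean zero and variance one, and $\E\exp(z_{il}^2/c_0)\le2$ for a constant $c_0$.
\item $\lambda_J^2\log n=o(\nu_J^2)$.
\item Write $\bxi_i=\sum_l\{\bm\alpha_l(z_{il}^2-1)+\bm\beta_lz_{il}\}$ by substituting (C2) into its definition. Either the group is Gaussian, or $\sum_l\|\bm\beta_l\|^21\{\|\bm\beta_l\|^2\log n>\epsilon s^2\}=o(s^2)$ for every $\epsilon>0$.
\end{enumerate}
Conditions (C2) and (C4) hold for any two Gaussian distributions, and then $v_J^2=2\nu_J^2$. Condition (C3) rules out a dominant eigenvalue. It reads $\log n=o(p)$ when all eigenvalues are of the same order. No condition requires the two groups to be far apart.

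The first theorem describes all $n$ statistics simultaneously.

\begin{theorem}\label{th:ind}
Under (C1)--(C3), for both $\mathbf H=\D$ and $\mathbf H=\G$,
\[
\max_i\Big|\frac{t_i}{n}-\Phi(\e_i)\Big|=o_p\big(s\sqrt{\log n}\big),\qquad
\max_i\Big|\frac{t_i}{n}-o_i\|\g\|\Big|=O_p\big(s\sqrt{\log n}\big).
\]
\end{theorem}

To pass to the margin we need the region occupied by the scores. Let $\mathbf C_J$ be the $2\times2$ covariance matrix of $\e_i$ for $i\in J$, and define the possibly degenerate ellipse
\[
E_J=\big\{\mathbf C_J^{1/2}\w:\ \|\w\|^2\le2\log n_J\big\}.
\]

\begin{theorem}\label{th:margin}
Under (C1)--(C4), for both $\mathbf H=\D$ and $\mathbf H=\G$,
\[
\frac Mn=\min_{\e\in\g+E_O}\Phi(\e)-\max_{\e\in E_I}\Phi(\e)+o_p\big(s\sqrt{\log n}\big).
\]
\end{theorem}

\begin{remark}[The Cost of Sample Size]
Shrinking both ellipses to a point leaves $\|\g\|$, the margin of \citet{lee}. Consider Gaussian groups with eigenvalues bounded away from zero and infinity. For DOD, $s\asymp1$ and $E_I$ has radius of order $\sqrt{\log n}$, so the correction to $\|\g\|$ is of larger order than the error term. The same holds for DOG, with $s\asymp\sqrt p$, when $\|\bmu_I\|^2\asymp p$ and $\|\bmu_O\|^2=O(p)$. In particular, the largest non-outlying $t_i^{\rm(D)}$ grows like $n\sqrt{\log n}$, an effect that fixed-$n$ limits cannot show.
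\end{remark}

\begin{remark}[A Blind Spot]
Let $m=1$, and let the groups be Gaussian with $\bSig_J=\sigma_J^2\mathbf I_p$, fixed $\sigma_I>\sigma_O>0$ and $\|\bmu_O-\bmu_I\|^2=p(\sigma_I^2-\sigma_O^2)$. Then $\g=\mathbf 0$ for DOD, and Theorem~\ref{th:margin} gives $\Pr(M^{\rm(D)}>0)\to0$ whenever $\log n=o(p)$, however slowly $n$ grows. This case must therefore be excluded from Corollary 1 of \citet{lee}.
\end{remark}

\subsection{Sharp thresholds and optimality}

Let $\bth=\bmu_O-\bmu_I$, $b=\|\bth\|^2$ and $\Delta=\tau_O-\tau_I$. We define the discrepancy and its critical value as
\[
\Gamma=\big\{(1-\pi)(\Delta+b)^2+\pi(\Delta-b)^2\big\}^{1/2},\qquad
\Gamma_*=v_I\sqrt{2\log n}+v_O\sqrt{2\log m}.
\]
Thus $\Gamma=b$ for a pure mean shift and $\Gamma=|\Delta|$ for a pure change of covariance.

\begin{corollary}\label{cor:thr}
Assume (C1)--(C3), $\nu_I+\nu_O=O(v_I)$ and $b=O(\Gamma+\Gamma_*)$.
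\begin{enumerate}[label=(\roman*)]
\item If $\liminf\Gamma/\Gamma_*>1$, then $\Pr(M^{\rm(D)}>0)\to1$.
\item If $\limsup\Gamma/\Gamma_*<1$, and either $\pi\to0$ or $b=o(\Gamma_*)$, then $\Pr(M^{\rm(D)}>0)\to0$.
\end{enumerate}
\end{corollary}

The condition $b=O(\Gamma+\Gamma_*)$ excludes the cancellation behind the blind spot. It holds automatically if $\Delta\ge0$, if $b=0$, or if $\liminf\pi>0$. The next theorem shows that part (i) cannot be improved by any method, for any non-outlier distribution in our class.

\begin{theorem}\label{th:lower}
Assume (C1), and let the non-outlier distribution satisfy (C2), (C3) and $\nu_I=O(v_I)$. For every $\kappa\in(0,1)$ there are outlier distributions that satisfy the assumptions of Corollary~\ref{cor:thr}, with $v_O/v_I\to1$ and $\Gamma/\Gamma_*\to\kappa$, for which the following holds. If $\cO$ is a uniformly random $m$-subset, then
\[
\sup_{\widehat\cO}\Pr(\widehat\cO=\cO)\to0 .
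\]
The supremum is over all estimators, including those that know $m$ and both distributions.
\end{theorem}

\begin{remark}[Size of the Improvement]
Take Gaussian groups with $\bSig_I=\mathbf I_p$ and $\bSig_O=\sigma^2\mathbf I_p$, where $1\le\sigma=O(1)$, $m=o(n)$ and $\log n=o(p)$. Then DOD has the sharp threshold
\[
\|\bth\|^2+p(\sigma^2-1)=2\sqrt p\,\big(\sqrt{\log n}+\sqrt{\log m}\big).
\]
\citet{lee} need the left side to be of order $p$, with $n$ fixed. The clustering guarantee of \citet{sarkar} needs it to be of larger order than $\sqrt p$, again with $n$ fixed.
\end{remark}

For DOG with $\bmu_I=\mathbf 0$, the term $\xi_i^I$ vanishes, and a weak mean shift falls inside the error term of Theorem~\ref{th:margin}. Since zero-mean non-outliers are the natural model for centered data, we treat this case separately.

\begin{theorem}\label{th:dog}
Let the groups be $\mathcal N(\mathbf 0,\mathbf I_p)$ and $\mathcal N(\bth,\mathbf I_p)$. Assume (C1) and $n=O(p)$. Put $\Lambda=(n-2)b+(m-1)b^2$, $V^2=2np(n+p)$ and
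\[
F=\frac{\big\{(1-2\pi)\Lambda-V\sqrt{2\log m}\big\}_+^2+4\pi(1-\pi)\Lambda^2}{2V^2\log n}.
\]
Then $\Pr(M^{\rm(G)}>0)$ tends to one if $\liminf F>1$, and to zero if $\limsup F<1$.
\end{theorem}

\begin{remark}[Choosing Between DOD and DOG]
Let $m=o(n)$, $n=o(p)$ and $\ell=\sqrt{\log n}+\sqrt{\log m}$. In the model of Theorem~\ref{th:dog}, the threshold is $\Lambda=2p\sqrt n\,\ell$ for DOG and $b=2\sqrt p\,\ell$ for DOD. They meet when $2m\ell\sim\sqrt n$, that is, at $m\sim(2+\sqrt2)^{-1}\sqrt{n/\log n}$. DOD detects smaller shifts when there are fewer outliers than this, and DOG does when there are more. This is consistent with Theorem~\ref{th:lower}, which concerns the least favorable outlier distribution.
\end{remark}

\section{Proposed outlier detection procedure}\label{sec:proc}

\subsection{Detection of arbitrary outliers}

In practice, outliers need not resemble one another. In this section the non-outliers are independent $\mathcal N(\bmu,\bSig)$ vectors with $\bSig\ne\mathbf 0$, and we drop the subscript $I$. The $m\ge0$ outliers are arbitrary. They may be fixed or mutually dependent, and we require only that they be jointly independent of the non-outliers. Define the radial scores
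\[
r_i=\Big|\sqrt{\tau+\|\x_i-\bmu\|^2}-\sqrt{2\tau}\Big|,\qquad R=\max_{i\in\cI}r_i .
\]

\begin{theorem}\label{th:arb}
If $m\lambda\tau=o(n\nu^2)$, then
\[
\max_{i\in\cI}\Big|\frac{t_i^{\rm(D)}}n-r_i\Big|=o_p(R),\qquad
\frac{t_i^{\rm(D)}}n\ge r_i-o_p(1)(r_i+R)\quad\text{uniformly in }i\in\cO .
\]
Hence, for fixed $\epsilon>0$ and with probability tending to one, every outlier with $r_i\ge(1+\epsilon)R$ ranks above all non-outliers.
\end{theorem}

Condition (C3) is not needed here, and $p$ is unrestricted. The assumption on $m$ reduces to $m=o(n)$ when the eigenvalues are of the same order, and also in the strongly spiked case $\lambda\asymp\tau$. No configuration of the other outliers can mask a point with $r_i\ge(1+\epsilon)R$.

\subsection{Detection via a calibrated cutoff}

It remains to estimate $R$. Under (C3), the spread of the pairwise distances determines it. Algorithm~\ref{alg} uses this fact. A normal approximation is used for a similar purpose by \citet{ro}.

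\begin{algorithm}[h]
\caption{Outlier Detection via a Calibrated Cutoff}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input}: Observations $\x_1,\dots,\x_n$ and a slack $\epsilon>0$.
\State Compute $t_1^{\rm(D)},\dots,t_n^{\rm(D)}$.
\State Let $\hat\sigma$ be the interquartile range of $\{D_{ik}:i<k\}$ divided by that of $\mathcal N(0,1)$.
\State \textbf{Return} $\widehat\cO=\{i:t_i^{\rm(D)}>(1+\epsilon)\,n\hat\sigma\sqrt{(\log n)/2}\}$.
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:alg}
Fix $\epsilon>0$, and assume $m\lambda\tau=o(n\nu^2)$ and $\lambda^2\log n=o(\nu^2)$. With probability tending to one, $\widehat\cO$ contains no non-outlier and contains every outlier with
\[
\big|\|\x_i-\bmu\|^2-\tau\big|\ge(1+2\epsilon)\,2\nu\sqrt{\log n}.
\]
If the assumptions of Corollary~\ref{cor:thr} also hold and $\liminf\Gamma/\Gamma_*>1+2\epsilon$, then $\Pr(\widehat\cO=\cO)\to1$.
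\end{corollary}

The procedure thus comes arbitrarily close to the limit set by Theorem~\ref{th:lower}, without knowing $m$, $\bmu$ or $\bSig$.

\section{Conclusion}\label{sec:con}

We have shown that DOD and DOG are, up to a small error, one explicit function of a planar score. This gives their margin to second order and yields sharp separation thresholds. The DOD threshold is the best possible in the worst case over outlier distributions. For Gaussian non-outliers and a small outlier fraction, a cutoff computed from the pairwise distances attains it up to an arbitrarily small slack.

Several questions remain. Our exact constants use independent, light-tailed principal component scores; under moment conditions alone we have only the bound in Remark~\ref{rem:old}. The zero-mean DOG threshold is proved for spherical Gaussian data and does not account for centering by the sample mean. We have not determined the probability of separation at the threshold itself. Finally, this work is theoretical, and the accuracy of Algorithm~\ref{alg} in small samples has not been examined.

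\begin{thebibliography}{99}\small
\bibitem[Boucheron et al.(2013)]{blm} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem[Butucea et al.(2018)]{butucea} Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. \emph{Ann. Statist.} 46, 1837--1875.
\bibitem[Chen and Yang(2021)]{chen} Chen, X. and Yang, Y. (2021). Cutoff for exact recovery of Gaussian mixture models. \emph{IEEE Trans. Inform. Theory} 67, 4223--4238.
\bibitem[Choi and Marron(2019)]{choi} Choi, H. Y. and Marron, J. S. (2019). Theory of high-dimensional outliers. arXiv:1909.02139.
\bibitem[Chung and Ahn(2021)]{chung} Chung, H. C. and Ahn, J. (2021). Subspace rotations for high-dimensional outlier detection. \emph{J. Multivariate Anal.} 183, 104713.
\bibitem[Davis et al.(1988)]{davis} Davis, R. A., Mulrow, E. and Resnick, S. I. (1988). Almost sure limit sets of random samples in $\bbR^d$. \emph{Adv. Appl. Probab.} 20, 573--599.
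\bibitem[Dembo and Zeitouni(1998)]{dz} Dembo, A. and Zeitouni, O. (1998). \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer.
\bibitem[Filzmoser et al.(2008)]{filz} Filzmoser, P., Maronna, R. and Werner, M. (2008). Outlier identification in high dimensions. \emph{Comput. Statist. Data Anal.} 52, 1694--1711.
\bibitem[Gao and Stoev(2020)]{gao} Gao, Z. and Stoev, S. (2020). Fundamental limits of exact support recovery in high dimensions. \emph{Bernoulli} 26, 2605--2638.
\bibitem[Hall et al.(2005)]{hall} Hall, P., Marron, J. S. and Neeman, A. (2005). Geometric representation of high dimension, low sample size data. \emph{J. R. Stat. Soc. B} 67, 427--444.
\bibitem[Hoeffding(1948)]{hoeffding} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.
\bibitem[Janson(1997)]{janson} Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
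\bibitem[Lee and Jeon(2025)]{lee} Lee, S. and Jeon, Y. (2025). DOD: Detection of outliers in high dimensional data with distance of distances. arXiv:2511.02199.
\bibitem[Ndaoud(2022)]{ndaoud} Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. \emph{Ann. Statist.} 50, 2096--2126.
\bibitem[Ro et al.(2015)]{ro} Ro, K., Zou, C., Wang, Z. and Yin, G. (2015). Outlier detection for high-dimensional data. \emph{Biometrika} 102, 589--599.
\bibitem[Sarkar and Ghosh(2020)]{sarkar} Sarkar, S. and Ghosh, A. K. (2020). On perfect clustering of high dimension, low sample size data. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 42, 2257--2272.
\bibitem[Terada(2013)]{terada} Terada, Y. (2013). Clustering for high-dimension, low-sample size data using distance vectors. arXiv:1312.3386.
\bibitem[Vershynin(2018)]{versh} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
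\end{thebibliography}

\clearpage
\section*{Supplementary material}
\setcounter{equation}{0}\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{subsection}{0}\renewcommand{\thesubsection}{S.\arabic{subsection}}

Write $L=\log n$, $d_{ij}=\delta_{ij}/\sqrt n$ and $\tilde d_j=\tilde\delta_j/\sqrt n$, so that $t_i/n$ is the root mean square of $d_{ij}-\tilde d_j$ over $j$. Positive constants $c,C$, and those implicit in $\lesssim$, do not depend on $n$. Matrix norms are operator norms. It suffices to prove each limit statement along a further subsequence of any given subsequence. We repeatedly use the fact that an interval containing more than half of a list contains its median.

\subsection{Auxiliary results}

We use the following standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item Let $\mathbf z$ have coordinates as in (C2). For positive semidefinite $\B$, $x>0$ and $\w\ne\mathbf 0$,
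\[
\Pr\{\mathbf z^\top\B\mathbf z>C(\tr\B+x\|\B\|)\}\le2e^{-x},\qquad
\E\exp\{\langle\w,\mathbf z\rangle^2/(C\|\w\|^2)\}\le2 .
\]
Also, any $n^2$ variables with law $\chi^2_k$ are uniformly $k+O_p(\sqrt{kL}+L)$ \citep[Theorem 6.2.1 and Proposition 2.6.1]{versh}.
\item If $\mathbf Y$ is an $n\times p$ standard Gaussian matrix and $n=O(p)$, then $\|\mathbf Y\mathbf Y^\top-p\mathbf I_n\|=O_p(\sqrt{np})$ \citep[Theorem 4.6.1]{versh}.
\item A $1$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\V f\le1$ and $\Pr(|f-\E f|>x)\le2e^{-x^2/2}$ \citep[Theorems 3.20 and 5.6]{blm}.
\item A polynomial $P$ of degree at most three in jointly Gaussian variables satisfies $(\E P^{20})^{1/20}\le C(\E P^2)^{1/2}$ \citep[Chapter 5]{janson}.
\item Let $\Z=\Z_n\in\bbR^d$. If $L^{-1}\log\E\exp(\sqrt L\langle\mathbf t,\Z\rangle)$ converges for every $\mathbf t$ to a finite differentiable function, then $\Z/\sqrt L$ satisfies a large deviation principle with speed $L$. The rate function is the Legendre transform of the limit and has compact sublevel sets \citep[Theorem 2.3.6]{dz}.
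\end{enumerate}

The next lemma is a triangular-array form of the classical convergence of sample clouds to a limit set; see \citet{davis}.

\begin{lemma}\label{lem:cloud}
Fix $d$. Let $\Z=\sum_l\{\bm\alpha_l(z_l^2-1)+\bm\beta_lz_l\}\in\bbR^d$ have covariance $\mathbf C$, where the $z_l$ are as in (C2), $\sum_l(\|\bm\alpha_l\|^2+\|\bm\beta_l\|^2)=O(1)$ and $\max_l\|\bm\alpha_l\|=o(L^{-1/2})$. Let $\Z_1,\dots,\Z_{n'}$ be possibly dependent copies of $\Z$, with $1\le n'\le n$.
\begin{enumerate}[label=(\alph*)]
\item $\max_i\|\Z_i\|=O_p(\sqrt L)$.
\item Suppose that the $z_l$ are Gaussian, or that $\sum_l\|\bm\beta_l\|^21\{\|\bm\beta_l\|^2L>\epsilon\}\to0$ for all $\epsilon>0$. Let $E=\{\mathbf C^{1/2}\w:\|\w\|^2\le2\log n'\}$. Then $\max_i\operatorname{dist}(\Z_i,E)=o_p(\sqrt L)$. If the copies are independent, the Hausdorff distance between $\{\Z_i\}$ and $E$ is $o_p(\sqrt L)$.
\end{enumerate}
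\end{lemma}

\noindent\emph{Proof.}
For scalars $\alpha,\beta$ let $X=\alpha(z_l^2-1)+\beta z_l$ and $\psi=\log\E e^X$. Since $z_l^2-1$ is sub-exponential and $z_l$ is sub-Gaussian, the Cauchy--Schwarz inequality gives $0\le\psi\le C(\alpha^2+\beta^2)$ for $|\alpha|\le c$. Hence $\log\E\exp(\sqrt L\langle\mathbf t,\Z\rangle)=O(L)$ for fixed $\mathbf t$. Chernoff's inequality and a union bound give (a).

The same bound on $\psi$ and a Taylor expansion at the origin give
\[
|\psi-\V(X)/2|\le C(\alpha^2+\beta^2)\min(1,|\alpha|+|\beta|)\qquad(|\alpha|\le c).
\]
For Gaussian $z_l$ we have $\psi=-\alpha-\frac12\log(1-2\alpha)+\beta^2/(2-4\alpha)$, so the minimum may be replaced by $|\alpha|$. Now put $\alpha=\sqrt L\langle\mathbf t,\bm\alpha_l\rangle$, which is uniformly $o(1)$, and $\beta=\sqrt L\langle\mathbf t,\bm\beta_l\rangle$, and sum the errors over $l$. In the Gaussian case the sum is $o(L)$. In the other case the terms with $|\beta|\le\epsilon$ contribute $O(\epsilon L)$, and the rest contribute $o(L)$.

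Pass to a subsequence on which $\mathbf C\to\mathbf C_0$ and $\log n'/L\to\gamma\in[0,1]$. Then (F5) applies with limit $\mathbf t^\top\mathbf C_0\mathbf t/2$. The rate function $\mathcal R(\w)$ equals $\w^\top\mathbf C_0^+\w/2$ on the range of $\mathbf C_0$ and is infinite elsewhere. Moreover $E/\sqrt L\to E_0=\{\mathcal R\le\gamma\}$ in Hausdorff distance.

On the closed set $\{\operatorname{dist}(\cdot,E_0)\ge\epsilon\}$ the infimum of $\mathcal R$ exceeds $\gamma$. This set therefore has probability $o(1/n')$ under the law of $\Z/\sqrt L$, which proves the first claim of (b). If $\gamma=0$, then $E_0=\{\mathbf 0\}$ and the second claim follows too. If $\gamma>0$, every open ball centered in $E_0$ contains a point with $\mathcal R<\gamma$, so $n'$ times its probability diverges. For independent copies, the ball then contains some $\Z_i/\sqrt L$ with probability tending to one. Covering $E_0$ by finitely many small balls completes the proof. \done

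\subsection{Proof of Lemma \ref{lem:det}}

For $i\in J$ put $h_i^K=a_{JK}+\xi_i^K$. Let $n_{ij}^K$ be the number of indices in group $K$ other than $i$ and $j$. By the triangle inequality, $d_{ij}$ is within $2\omega$ of
\[
\Big\{\sum_K\frac{n_{ij}^K}{n}(h_i^K-h_j^K)^2\Big\}^{1/2}.
\]
If $i$ and $j$ are in different groups, then $n_{ij}^K=n_K-1$ and this expression equals $\|\e_i-\e_j\|$. If $i\ne j$ are in the same group, then $h_i^K-h_j^K=\xi_i^K-\xi_j^K$ and $|n_{ij}^K-(n_K-1)|=1$. The expression then differs from $\|\e_i-\e_j\|$ by at most $n^{-1/2}\|\bxi_i-\bxi_j\|\le\sqrt2\,\bar\xi$. So for all $i,j$, including $i=j$,
\[
\big|d_{ij}-\|\e_i-\e_j\|\big|\le\eta:=2\omega+\sqrt2\,\bar\xi .
\]

Let $r=(1/2-\pi)^{-1/2}\bar\xi$. By Markov's inequality, fewer than $n/2-m$ indices have $\|\bxi_l\|>r$. Hence more than $n/2$ indices $l$ are non-outliers with $\|\e_l\|\le r$. Each of them satisfies $|d_{lj}-\|\e_j\||\le\eta+r$, so $|\tilde d_j-\|\e_j\||\le\eta+r$. Since $\|\e_j-o_j\g\|\le\|\bxi_j\|$,
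\[
\big|(d_{ij}-\tilde d_j)-(\|\e_i-o_j\g\|-\|o_j\g\|)\big|\le2\eta+r+2\|\bxi_j\| .
\]
The root mean squares over $j$ of the two bracketed terms are $t_i/n$ and $\Phi(\e_i)$. They differ by at most $2\eta+r+2\bar\xi\le4\omega+5\bar\xi+r$. \done

\subsection{Proofs of Theorems \ref{th:ind} and \ref{th:margin}}

The coefficients of $\bxi_i$ satisfy $\sum_l(\|\bm\alpha_l\|^2+\|\bm\beta_l\|^2)\le2s^2$ and $\max_l\|\bm\alpha_l\|\le s\lambda_J/\nu_J=o(s/\sqrt L)$. Hence $\E\bar\xi^{\,2}=O(s^2)$, and Lemma~\ref{lem:cloud}(a) gives $\max_i\|\bxi_i\|=O_p(s\sqrt L)$. By Lemma~\ref{lem:det} and the Lipschitz property of $\Phi$, Theorem~\ref{th:ind} follows once we show that $\omega=o_p(s\sqrt L)$.

Fix $J,K$, let $i\in J$ and $k\in K$ be distinct, and put $N_{ik}=\langle\y_i,\y_k\rangle$. The matrix $\bSig_J^{1/2}\bSig_K\bSig_J^{1/2}$ has trace at most $\nu_J\nu_K$ and norm at most $\lambda_J\lambda_K=o(\nu_J\nu_K/L)$. So (F1) with $x=2L$ gives $\max_i\y_i^\top\bSig_K\y_i\le C\nu_J\nu_K$ with probability tending to one.

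Given a value of $\y_i$ obeying this bound, the variables $X_k=N_{ik}^2/(C'\nu_J\nu_K)$ are independent, with $\E e^{X_k}\le2$ for a suitable constant $C'$. Hence $\Pr(\sum_kX_k>2n)\le2^ne^{-2n}$ and $\Pr(X_k>3L)\le2n^{-3}$. Union bounds yield
\begin{equation}\label{eq:N}
\max_i\frac1n\sum_kN_{ik}^2=O_p(\nu_J\nu_K),\qquad \max_{i,k}N_{ik}^2=O_p(\nu_J\nu_KL).
\end{equation}

For $\mathbf H=\G$ we have $W_{ik}=\xi_k^J+N_{ik}$ and $\nu_J\nu_K\le s^2$, so $\omega=O_p(s)$.

For $\mathbf H=\D$, write $a=a_{JK}$ and
\[
T_{ik}=\frac{D_{ik}^2-a^2}{2a}=\xi_i^K+\xi_k^J-\frac{N_{ik}}a .
\]
Then $D_{ik}-a=T_{ik}-(D_{ik}-a)^2/(2a)$ and $|D_{ik}-a|\le2|T_{ik}|$. Therefore
\begin{equation}\label{eq:W}
|W_{ik}|\le|\xi_k^J|+|N_{ik}|/a+2T_{ik}^2/a .
\end{equation}
Let $s_{JK}^2\le s^2$ be the larger of the $(J,K)$ and $(K,J)$ terms in the definition of $s^2$, and note that $\nu_J\nu_K/a^2\le s_{JK}^2$. By \eqref{eq:N}, the first two terms of \eqref{eq:W} contribute $O_p(s)$ to $\omega$. By \eqref{eq:N} and Lemma~\ref{lem:cloud}(a), $\max|T_{ik}|=O_p(s_{JK}\sqrt L)$. The inequality $\nu_J^2\le\lambda_J\tau_J$ and (C3) give
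\begin{equation}\label{eq:small}
s_{JK}^2\le\max(\lambda_J,\lambda_K),\qquad \lambda_JL=o(\nu_J\sqrt L),\qquad \nu_J\sqrt L=o(\tau_J).
\end{equation}
Thus $s_{JK}\sqrt L=o(a)$, and the last term of \eqref{eq:W} is uniformly $o_p(s\sqrt L)$. This proves Theorem~\ref{th:ind}.

Under (C4), apply Lemma~\ref{lem:cloud}(b) to $\A\bxi_i/s$ in each group. The sets $\{\e_i:i\in\cI\}$ and $\{\e_i:i\in\cO\}$ are within Hausdorff distance $o_p(s\sqrt L)$ of $E_I$ and $\g+E_O$, respectively. Since $\Phi$ is $1$-Lipschitz, Theorem~\ref{th:margin} follows from Theorem~\ref{th:ind}. \done

\subsection{Proof of Corollary \ref{cor:thr}}

Put $\bar\Gamma=\Gamma+\Gamma_*$, $B_I=v_I\sqrt{2L}$ and $B_O=v_O\sqrt{2\log m}$. By (C2), $v_J\lesssim\nu_J$. Hence $\Gamma_*\asymp B_I\asymp\nu_I\sqrt L$, which is $o(\tau_I)$ by \eqref{eq:small}. Since $|\Delta+b|\le\sqrt2\,\Gamma$, we have $b+|\Delta|=O(\bar\Gamma)$. By \eqref{eq:small} again,
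\begin{equation}\label{eq:theta}
L\,\bth^\top\bSig_J\bth\le\lambda_JLb=o(\bar\Gamma^2).
\end{equation}
Apply Lemma~\ref{lem:cloud}(a) to the standardized $\langle\bth,\y_i\rangle$, and Lemma~\ref{lem:cloud}(b) to $u_i/\nu_J$, for which all $\bm\beta_l$ vanish. With $d_H$ the Hausdorff distance, we obtain
\begin{equation}\label{eq:u}
\max_i|\langle\bth,\y_i\rangle|=o_p(\bar\Gamma),\qquad
d_H\big(\{u_i:i\in J\},[-B_J,B_J]\big)=o_p(\bar\Gamma).
\end{equation}
Along a subsequence, one of the following cases holds.

\medskip\noindent\textbf{Case 1: $\Gamma\ge c\tau_I$.} This can occur only in part (i). Here $\tau_I+\tau_O+b=O(\Gamma)$, so every $a_{JK}$ is $O(\sqrt\Gamma)$. The identities
\begin{equation}\label{eq:a}
a_{OI}^2-a_{II}^2=\Delta+b,\qquad a_{OO}^2-a_{IO}^2=\Delta-b
\end{equation}
give $\|\g\|^2\gtrsim\{\Gamma^2-O(\Gamma^2/n)\}/\Gamma\gtrsim\Gamma$. By \eqref{eq:small}, $s^2L=o(\tau_I+\tau_O)=o(\Gamma)$. The second statement of Theorem~\ref{th:ind} gives separation.

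\medskip\noindent\textbf{Case 2: $\Gamma=o(\tau_I)$.} Now $2a_{JK}\sim\sqrt{8\tau_I}$ for all $J,K$, and $\sqrt{\tau_I}\,s\sqrt L=O(\bar\Gamma)$ by \eqref{eq:theta}. Let $\f=(\sqrt{1-\pi},\sqrt\pi)^\top$, a unit vector. By \eqref{eq:u} and \eqref{eq:a}, uniformly in $i$,
\begin{align*}
\sqrt{8\tau_I}\,\g&=\big(\sqrt{1-\pi}\,(\Delta+b),\ \sqrt\pi\,(\Delta-b)\big)^\top+o(\bar\Gamma),\\
\sqrt{8\tau_I}\,\A\bxi_i&=u_i\f+o_p(\bar\Gamma).
\end{align*}
We have $\Phi(\e)\le\|\e\|$ and $\Phi(\e)\ge\|\g\|-\|\e-\g\|$. Theorem~\ref{th:ind} and \eqref{eq:u} therefore give $\sqrt{8\tau_I}\,M/n\ge\Gamma-\Gamma_*-o_p(\bar\Gamma)$, which proves (i).

In (ii), $\sqrt\pi\,b=o(\bar\Gamma)$, so $\sqrt{8\tau_I}\,\g=\pm\Gamma\f+o(\bar\Gamma)$. The intervals in \eqref{eq:u} are symmetric, so we may replace $\f$ by $-\f$ and take the plus sign. As a function of the pair $(\e,\g)$, $\Phi$ is Lipschitz and homogeneous of degree one. When the second argument is $\Gamma\f$, its value at $x\f$ is $|x|$ for every $x\le\Gamma$. By \eqref{eq:u}, some non-outlier has its rescaled score within $o_p(\bar\Gamma)$ of $-B_I\f$, and some outlier has its rescaled score within $o_p(\bar\Gamma)$ of $(\Gamma-B_O)_+\f$. Thus
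\[
\sqrt{8\tau_I}\,M/n\le(\Gamma-B_O)_+-B_I+o_p(\bar\Gamma)=\max(\Gamma-\Gamma_*,-B_I)+o_p(\bar\Gamma).
\]
The maximum is eventually at most $-c\bar\Gamma$, which proves (ii). \done

\subsection{Proof of Theorem \ref{th:lower}}

We choose the outlier distribution so that the likelihood ratio is monotone in $\|\x-\bmu_I\|$. The Bayes argument familiar from support recovery \citep{gao} then applies. Let $\zeta=\kappa(\sqrt{2L}+\sqrt{2\log m})/v_I$ and
\[
\frac{dP_O}{dP_I}(\x)\propto\exp(\zeta\|\x-\bmu_I\|^2).
\]
By (C3) and $\nu_I=O(v_I)$, we have $\zeta\lambda_I\to0$, so $P_O$ is well defined for large $n$.

Write $\x=\bmu_I+\sum_l\lambda_{Il}^{1/2}z_l\bm\phi_{Il}$. Under $P_O$ the $z_l$ remain independent, and the law of $z_l$ is tilted by $\exp(\zeta\lambda_{Il}z_l^2)$. By (C2) the tilted variables are uniformly sub-Gaussian, and a Taylor expansion in the tilt gives, uniformly in $l$,
\[
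\E_Oz_l^k=\E_Iz_l^k+\zeta\lambda_{Il}\operatorname{Cov}_I(z_l^k,z_l^2)+O(\zeta^2\lambda_{Il}^2),\qquad k=1,\dots,4 .
\]
In particular $\lambda_{Ol}=\lambda_{Il}\{1+o(1)\}$ uniformly. So $P_O$ satisfies (C2), with a larger $c_0$, and (C3), and $\nu_O\sim\nu_I$. Since $v_I^2=\sum_l\lambda_{Il}^2\V_I(z_l^2)$, the expansion also gives $v_O^2=v_I^2+o(\nu_I^2)$ and
\begin{align*}
b&=\sum_l\lambda_{Il}(\E_Oz_l)^2=O(\zeta^2\lambda_I\nu_I^2)=o(\zeta v_I^2),\\
\Delta+b&=\sum_l\lambda_{Il}(\E_Oz_l^2-1)=\zeta v_I^2\{1+o(1)\}.
\end{align*}
Hence $\Gamma\sim\Delta+b\sim\kappa\Gamma_*$, and the assumptions of Corollary~\ref{cor:thr} hold.

The posterior probability that $\cO=\mathcal S$ is proportional to $\exp(\zeta\sum_{i\in\mathcal S}\|\x_i-\bmu_I\|^2)$. A posterior mode maximizes $\Pr(\widehat\cO=\cO)$. It can be correct only if no non-outlier is strictly farther from $\bmu_I$ than some outlier. But
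\begin{equation}\label{eq:rad}
\|\x_i-\bmu_I\|^2-\tau_I=u_i+o_i\big(\Delta+b+2\langle\bth,\y_i\rangle\big),
\end{equation}
so \eqref{eq:u} gives
\[
\min_{i\in\cO}\|\x_i-\bmu_I\|^2-\max_{i\in\cI}\|\x_i-\bmu_I\|^2=(\kappa-1)\Gamma_*+o_p(\Gamma_*).
\]
This is negative with probability tending to one. \done

\subsection{Proof of Theorem \ref{th:dog}}

Here $\x_i=\y_i+o_i\bth$ and $V\asymp\sqrt n\,p\gtrsim n^{3/2}$. Let $\mathbf Y$ have rows $\y_i^\top$, and let $\N$ be $\mathbf Y\mathbf Y^\top$ with its diagonal set to zero. Removing the diagonal of a matrix at most doubles its norm, so (F2) gives $\|\N\|=O_p(\sqrt{np})$ and $\|\mathbf Y\|^2=O_p(p)$. Put
\[
Q_i=\sum_kN_{ik}^2,\qquad U_i=Q_i-(n-1)p,\qquad q=2(n-1)p,\qquad c_{ij}=o_i-o_j .
\]

\noindent\textbf{Step 1: isolating the signal.} Fix $i\ne j$. Let $\w=\y_i-\y_j$, $\mathbf d=\w+c_{ij}\bth$ and $\bS=\sum_{k\ne i,j}\y_k\y_k^\top$. Let $\y_+$ be the sum of the $\y_k$ over $k\in\cO\setminus\{i,j\}$, and let $m'$ be the number of its terms. Then
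\[
\delta_{ij}^2=\mathbf d^\top\bS\mathbf d+2\langle\mathbf d,\bth\rangle\langle\mathbf d,\y_+\rangle+m'\langle\mathbf d,\bth\rangle^2 .
\]
Since $m'=m-1$ when $c_{ij}\ne0$, this equals $\w^\top\bS\w+c_{ij}^2\Lambda+P_{ij}$, where
\begin{align*}
P_{ij}={}&2c_{ij}\w^\top\bS\bth+c_{ij}^2\{\bth^\top\bS\bth-(n-2)b\}+2\langle\mathbf d,\bth\rangle\langle\mathbf d,\y_+\rangle\\
&+2m'c_{ij}b\langle\w,\bth\rangle+m'\langle\w,\bth\rangle^2 .
\end{align*}
The vector $\w$ is independent of $(\bS,\y_+)$, and $\E\bS^2=(n-2)(n-1+p)\mathbf I_p$. Up to constants, the second moments of the five terms are therefore at most
\[
npb,\qquad nb^2,\qquad m'(c_{ij}^2b^2+b)(p+b),\qquad (m-1)^2b^3,\qquad m^2b^2 .
\]
Using $nb\lesssim\Lambda$, $(m-1)b^2\le\Lambda$ and $n\lesssim p$, we find
\[
\E P_{ij}^2\lesssim\Lambda p+\Lambda^2/n+\sqrt n\,\Lambda^{3/2}\lesssim n^{-1/4}(\Lambda+V)^2 .
\]
Each $P_{ij}$ has degree at most three. By (F4), $\max_{i\ne j}|P_{ij}|=O_p\{n^{1/10-1/8}(\Lambda+V)\}$. Expanding $\w^\top\bS\w=\sum_{k\ne i,j}(N_{ik}-N_{jk})^2$ now gives, uniformly in $i\ne j$,
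\begin{equation}\label{eq:dog}
\delta_{ij}^2=q+c_{ij}^2\Lambda+U_i+U_j+X_{ij}+o_p(\Lambda+V),\qquad X_{ij}=-2N_{ij}^2-2(\N^2)_{ij}.
\end{equation}

\noindent\textbf{Step 2: the cross terms.} By \eqref{eq:N}, $\max N_{ij}^2=O_p(pL)=o_p(V)$. Every row of $\N^2$ has norm at most $\|\N\|^2=O_p(np)$. Also, $(\N^2)_{ij}=\y_j^\top\bS\y_i$ is a standard normal variable times $\|\bS\y_i\|$, and $\|\bS\y_i\|^2\le\|\bS\|Q_i\le\|\mathbf Y\|^2\|\N\|^2=O_p(V^2)$. So the symmetric array $X_{ij}$ satisfies
\begin{equation}\label{eq:X}
\max_i\frac1n\sum_{j\ne i}X_{ij}^2=O_p(V^2),\qquad \max_{i\ne j}|X_{ij}|=O_p(V\sqrt L).
\end{equation}

\noindent\textbf{Step 3: the range of the $U_i$.} We claim that
\begin{equation}\label{eq:U}
d_H\Big(\{U_i:i\in J\},\big[-V\sqrt{2\log n_J},\,V\sqrt{2\log n_J}\big]\Big)=o_p(V\sqrt L).
\end{equation}
Conditioning on $\y_i$ shows that $Q_i$ is a product of independent $\chi_p^2$ and $\chi_{n-1}^2$ variables. Hence $\E U_i^2=O(V^2)$, and by (F1), uniformly in $i$,
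\[
U_i=(n-1)(\chi_p^2-p)+p(\chi_{n-1}^2-n+1)+O_p(\sqrt{np}\,L).
\]
The first two terms have total variance $V^2\{1+o(1)\}$ and coefficients of size $O(V/\sqrt n)$. The first claim of Lemma~\ref{lem:cloud}(b) places every $U_i$ within $o_p(V\sqrt L)$ of the interval for its group.

To see that the interval is filled, take a subset $\mathcal T$ of group $J$ of size $n'=\lceil n_J/L^2\rceil$, and put $\B=\sum_{k\notin\mathcal T}\y_k\y_k^\top$. For $i\in\mathcal T$, the difference $Q_i-\y_i^\top\B\y_i$ is a product $\chi_p^2\chi_{n'-1}^2$, which is uniformly $(n'-1)p+o_p(V)$ by (F1). Also $\tr\B=(n-n')p+o_p(V)$. Thus
\[
U_i=\y_i^\top\B\y_i-\tr\B+o_p(V)\quad\text{uniformly in }i\in\mathcal T .
\]
We have $\|\B\|=O_p(p)=o_p(V/\sqrt L)$. By (F1) and the same product representation,
\[
2\tr\B^2=2\sum_{k\notin\mathcal T}\Big(\|\y_k\|^4+\sum_{l\notin\mathcal T}N_{kl}^2\Big)=V^2\{1+o_p(1)\}.
\]
Given $\B$, the quadratic forms $\y_i^\top\B\y_i$, $i\in\mathcal T$, are independent and identically distributed. Lemma~\ref{lem:cloud}(b), applied conditionally in the eigenbasis of $\B$, proves \eqref{eq:U}, because $\log n'=\log n_J+o(L)$.

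\medskip\noindent\textbf{Step 4: the case $\Lambda=O(V\sqrt L)$.} By \eqref{eq:dog}--\eqref{eq:U}, $\delta_{ij}^2-q=O_p(V\sqrt L)=o_p(q)$ uniformly in $i\ne j$. Hence
\[
2\sqrt q\,(\delta_{ij}-\sqrt q)=c_{ij}^2\Lambda+U_i+U_j+X_{ij}+o_p(V\sqrt L).
\]
By (C1), \eqref{eq:X}, $n^{-1}\sum_lU_l^2=O_p(V^2)$ and Markov's inequality, each column $j$ has more than $n/2$ non-outlying rows $l\ne j$ with $|U_l|+|X_{lj}|$ below a common bound of order $O_p(V)$. So, uniformly in $j$,
\[
2\sqrt q\,(\tilde\delta_j-\sqrt q)=o_j\Lambda+U_j+o_p(V\sqrt L).
\]
Since $c_{ij}^2-o_j=o_i(1-2o_j)$, for $j\ne i$ we get
\[
2\sqrt q\,(\delta_{ij}-\tilde\delta_j)=U_i+o_i(1-2o_j)\Lambda+X_{ij}+o_p(V\sqrt L).
\]
Take root mean squares over $j$. The $X_{ij}$ contribute $O_p(V)$, and the term $j=i$ contributes $O_p(q/\sqrt n)=O_p(V)$. Thus, uniformly in $i$,
\[
2\sqrt{q/n}\;t_i=\big[\{U_i+o_i(1-2\pi)\Lambda\}^2+4o_i\pi(1-\pi)\Lambda^2\big]^{1/2}+o_p(V\sqrt L).
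\]
By \eqref{eq:U}, $2\sqrt{q/n}\,M=V\sqrt{2L}\,\{\sqrt F-1+o_p(1)\}$, which proves both assertions in this case.

\medskip\noindent\textbf{Step 5: the case $\Lambda/(V\sqrt L)\to\infty$.} Here $F\to\infty$, and $\delta_{ij}^2=q+c_{ij}^2\Lambda+o_p(\Lambda)$ uniformly in $i\ne j$. Let $h=\sqrt{q+\Lambda}-\sqrt q\asymp\min(\Lambda/\sqrt q,\sqrt\Lambda)$. For $x\ge0$ and $y\ge q$,
\[
|\sqrt x-\sqrt y|\le\min\big(|x-y|/\sqrt q,\ |x-y|^{1/2}\big).
\]
Hence $\delta_{ij}=\sqrt q+c_{ij}^2h+o_p(h)$ and $\tilde\delta_j=\sqrt q+o_jh+o_p(h)$ uniformly. Since $q/\sqrt n\asymp V=o(\Lambda)$, we have $\sqrt q=o(\sqrt n\,h)$, so the term $j=i$ is negligible. Therefore $t_i=\sqrt n\,h\{o_i+o_p(1)\}$ uniformly, and separation follows. Every subsequence has a further subsequence covered by Step 4 or Step 5. \done

\subsection{Proof of Theorem \ref{th:arb}}

Take $\bmu=\mathbf 0$ and condition on the outliers; all bounds below are uniform in their values. Since $\nu^2\le\lambda\tau$, the assumption implies $\pi\to0$. Put
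\[
\rho_i=(\tau+\|\x_i\|^2)^{1/2},\qquad s_*^2=\min\{(\nu^2+\lambda^2L)/\tau,\ \lambda\}\ge\nu^2/\tau .
\]

\noindent\textbf{Step 1: $s_*\sqrt L=O_p(R)$.} Let $u_*=\nu\sqrt L+\lambda L$. We show that, along a subsequence, $\max_{i\in\cI}u_i\ge cu_*$ with probability tending to one. If $\lambda\sqrt L=o(\nu)$, this follows from Lemma~\ref{lem:cloud}(b). Otherwise we may assume $\nu=O(\lambda\sqrt L)$. Select the non-outlier with the largest squared score along a top eigenvector. That squared score exceeds $L$ with probability tending to one. The other scores are independent of the selection and contribute $O_p(\nu)=o_p(\lambda L)$ to its $u_i$, so the claim holds again. On this event,
\[
R\ge\sqrt{2\tau+cu_*}-\sqrt{2\tau}\gtrsim\min(u_*/\sqrt\tau,\sqrt{u_*})\ge s_*\sqrt L .
\]

\noindent\textbf{Step 2: distances between non-outliers.} For distinct $i,k\in\cI$ we have $D_{ik}^2-\rho_i^2=u_k-2\langle\x_i,\x_k\rangle$, and hence
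\[
|D_{ik}-\rho_i|\le|u_k|/\sqrt\tau+2|\langle\x_i,\x_k\rangle|/\rho_i .
\]
The sum of $\langle\x_i,\x_k\rangle^2$ over $k\in\cI\setminus\{i\}$ is $\x_i^\top\bSig\x_i$ times a $\chi^2_{n-m-1}$ variable. Moreover $\x_i^\top\bSig\x_i\le\lambda\rho_i^2$, and $\max_{i\in\cI}\x_i^\top\bSig\x_i=O_p(\nu^2+\lambda^2L)$ by (F1). Together with $\E u_k^2=2\nu^2$ and $\rho_i^2\ge\tau$, these give
\begin{equation}\label{eq:II}
\max_{i\in\cI}\frac1n\sum_{k\in\cI\setminus\{i\}}(D_{ik}-\rho_i)^2=O_p(s_*^2)=o_p(R^2).
\end{equation}

\noindent\textbf{Step 3: distances to outliers.} For $k\in\cO$, let $f_k$ be the common mean of $D_{ik}$, $i\in\cI$. By (F3), $0\le\rho_k^2-f_k^2\le\lambda$, so $|\rho_k-f_k|\le\lambda/\sqrt\tau\le s_*$. By (F3) and a union bound, the differences $D_{ik}-f_k$ are uniformly $O_p(\sqrt{\lambda L})$. Likewise, their averages over $i\in\cI\setminus\{j\}$ are $O_p(\sqrt{\lambda L/n})$, uniformly in $j$ and $k$.

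The assumption and Step 1 give $\sqrt{\pi\lambda L}=o_p(R)$. The outlier columns therefore contribute $o_p(R)$ to $d_{ij}$ when $i,j\in\cI$. With \eqref{eq:II}, $|\rho_i-\rho_j|\le2R$ and $\pi\to0$, this yields
\begin{equation}\label{eq:dII}
d_{ij}=|\rho_i-\rho_j|+o_p(R)\qquad\text{uniformly in }i,j\in\cI .
\end{equation}
For $i\in\cO$ and $j\in\cI$, keep only the columns $k\in\cI\setminus\{j\}$, and bound the root mean square of $D_{ik}-D_{jk}$ below by the absolute value of its average. Since now $1/n\le\pi$, we obtain uniformly
\begin{equation}\label{eq:dOI}
d_{ij}\ge\{1-o(1)\}|\rho_i-\rho_j|-o_p(R).
\end{equation}

\noindent\textbf{Step 4: the medians.} We need the triangle inequality $|\delta_{ij}-\delta_{lj}|\le\delta_{il}$, whose $\ell_1$ analogue is due to \citet{sarkar}. It is trivial unless $i,j,l$ are distinct. In that case $\delta_{ij}$ and $\delta_{lj}$ are the norms of
\[
\big((D_{ik}-D_{jk})_{k\ne i,j,l},\ D_{il}-D_{jl}\big)\quad\text{and}\quad\big((D_{lk}-D_{jk})_{k\ne i,j,l},\ D_{il}-D_{ij}\big),
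\]
and the difference of these vectors has norm $\delta_{il}$.

Let $\mathcal S=\{l\in\cI:r_l\le s_*L^{1/4}\}$. For $l\in\cI$, $\E r_l^2\le\E u_l^2/(2\tau)\le s_*^2$, so $|\mathcal S|/n\to1$ in probability. By Step 1, $\max_{l\in\mathcal S}r_l=o_p(R)$. Work on the event $|\mathcal S|>n/2$. For $i\in\cI$ and every $j$, the triangle inequality and \eqref{eq:dII} give
\[
|d_{ij}-\tilde d_j|\le\max_{l\in\mathcal S}|d_{ij}-d_{lj}|\le\max_{l\in\mathcal S}d_{il}\le r_i+o_p(R).
\]
So $t_i/n\le r_i+o_p(R)$ uniformly in $i\in\cI$.

For $j\in\mathcal S$, \eqref{eq:dII} gives $\tilde d_j\le\max_{l\in\mathcal S}d_{lj}=o_p(R)$. For such $j$ and every $i$, \eqref{eq:dII} and \eqref{eq:dOI} give $d_{ij}\ge\{1-o(1)\}r_i-o_p(R)$. Keeping only the terms $j\in\mathcal S$ in $t_i$ shows that $t_i/n\ge\{1-o_p(1)\}r_i-o_p(R)$ uniformly over all $i$. Both assertions follow. \done

\subsection{Proof of Corollary \ref{cor:alg}}

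For two non-outliers, $D_{ik}^2$ is distributed as $2\sum_l\lambda_{Il}z_l^2$, with mean $2\tau$ and variance $8\nu^2$. Since $\nu/\tau\le\lambda/\nu\to0$, Lyapunov's theorem and the delta method show that $(D_{ik}-\sqrt{2\tau})\sqrt\tau/\nu$ converges in law to $\mathcal N(0,1)$. At a fixed point, the empirical distribution function of these standardized distances has variance $O(1/n)$, because disjoint pairs are independent. Pairs containing an outlier form a vanishing fraction of all pairs. The standardized quartiles therefore converge to those of $\mathcal N(0,1)$, and $\hat\sigma=(\nu/\sqrt\tau)\{1+o_p(1)\}$.

Put $R_0=\nu\sqrt{L/(2\tau)}$. The cutoff for $t_i/n$ is thus $(1+\epsilon)R_0\{1+o_p(1)\}$. By Lemma~\ref{lem:cloud}(b), $\max_{i\in\cI}|u_i|=2\nu\sqrt L\{1+o_p(1)\}$, which is $o_p(\tau)$. Hence $R=R_0\{1+o_p(1)\}$. The function $u\mapsto|\sqrt{2\tau+u}-\sqrt{2\tau}|$ is monotone on each side of zero, so every outlier satisfying the stated inequality has $r_i\ge(1+2\epsilon)R_0\{1-o(1)\}$. Theorem~\ref{th:arb} now gives the first assertion.

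Under the additional assumptions, $\pi\to0$ implies $|\Delta+b|=\Gamma+o(\bar\Gamma)$. By \eqref{eq:u} and \eqref{eq:rad},
\[
\min_{i\in\cO}\big|\|\x_i-\bmu\|^2-\tau\big|\ge\Gamma-B_O-o_p(\bar\Gamma).
\]
Since $\liminf\Gamma/\Gamma_*>1+2\epsilon$, the right side exceeds $(1+2\epsilon)B_I=(1+2\epsilon)\,2\nu\sqrt L$ with probability tending to one. The first assertion then gives $\widehat\cO=\cO$ with probability tending to one. \done

\end{document}
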